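# The Number of Evaluations Needed in Convex Minimax Problems and Convex Programs

Claude

*Autonomous unpublished manuscript*

A randomized algorithm is given for minimizing the maximum of $n$ convex functions, or their worst average over a convex set of weights, when the functions are evaluated one at a time. For functions with $L$-Lipschitz gradients, a domain of radius $R$, and $0<\varepsilon\le LR^2$, it reaches accuracy $\varepsilon$ with an expected number of evaluations of order
$$n(LR^2/\varepsilon)^{1/3}+(nLR^2/\varepsilon)^{1/2},$$
up to a factor $\log^{4/3}n$. For the maximum on a Euclidean ball of high dimension, this meets the known lower bound. Bounds that agree up to a power of $\log n$ are also proved for general moduli of smoothness. The algorithm applies to smooth convex programs with a known Slater point. Only evaluations are counted, not arithmetic operations.

## 1. INTRODUCTION

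Sreedharan [15] minimizes a differentiable convex function plus a maximum of such functions, under differentiable convex constraints. His direction of descent comes from a portion of the $\varepsilon$-subdifferential, namely the part generated by the nearly active functions. To find that portion, however, he evaluates every function at every iterate. This paper asks how much of that work is necessary. We charge one unit for the value and gradient of one function at one point, and we determine the total cost up to a power of the logarithm of the number of functions.

Consider the maximum of $n\ge2$ convex functions with $L$-Lipschitz gradients on a Euclidean ball of radius $R$. For an accuracy $\varepsilon\le LR^2$ put $K=R\sqrt{L/\varepsilon}$. If the gradients are bounded by $G$, put $Q=GR/\varepsilon$. Apart from logarithms, the best upper bounds known to us are the following.

| Source | Evaluations |
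|---|---|
| Nesterov [12, Sect. 2.3]; for constraints see also [18] | $nK$ |
| Carmon, Jambulapati, Jin, and Sidford [4] | $nQ^{2/3}+\sqrt n\,(Q+K)$ |
| Asi et al. [1] | $nQ^{2/3}+Q^2$ |
| Carmon, Jambulapati, Jin, and Sidford [5] | $nK^{2/3}+Q^2$ |

For a recent comparison of methods see [7]. The lower bound in [4], valid for randomized methods in high dimension, has order
$$n\min\{K,Q\}^{2/3}+\min\{\sqrt n\,K,\ Q^2\}. \tag{1.1}$$
A polynomial gap thus remained for smooth functions. For example, when $G=L=R=1$ and $n=1/\varepsilon$, the best upper bound is $\varepsilon^{-3/2}$ and the lower bound is $\varepsilon^{-4/3}$.

We close this gap. Our algorithm uses
$$O\big(nK^{2/3}\log^{4/3}n+\sqrt n\,K\log n\big) \tag{1.2}$$
evaluations in expectation, with no dependence on $G$. The accuracy is guaranteed, and only the cost is random. Deterministic methods need order $nK$ in high dimension.

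More generally, suppose that each function differs from its linearizations by at most $\omega(t)$ at distance $t$, where the known modulus $\omega$ satisfies (2.2) below. For $T$ a power of two, after $O(nT\log n)$ expected evaluations the error is at most a constant times
$$\omega(RT^{-3/2})\log n+T\,\omega(RT^{-3/2}n^{-1/2}). \tag{1.3}$$
For the maximum on a Euclidean ball of high dimension, we show that the resulting cost is optimal within a factor $O(\log^{5/3}n)$ for every such $\omega$. In particular, a single algorithm attains all of (1.1) within that factor.

The upper bound also holds for the worst average over any compact convex set of probability weights, and in any norm when $R$ is measured by a Bregman distance. Particular sets of weights were treated by Carmon and Hausler [2], with bounds containing the term $nQ^{2/3}$. In Section 8 we obtain exactly feasible approximate solutions of the problem of [15] when its data have Lipschitz gradients. Our cost model differs from that of [10], where one call returns the maximum itself.

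Several ingredients are borrowed. Entropy smoothing is taken from [13]. Acceleration by minimization over small balls comes from [3, 4], and linearization inside those balls from [5]. We contract the domain as in [5, 6] and use descent and null steps in the tradition of [9, 16]. The update of a single affine minorant is that of dual coordinate ascent and MISO [11, 14], with importance sampling as in [19].

The new point is how the subproblem is solved. Its gradient is never estimated, since the variance of such an estimate is what brings $G$ into the earlier bounds. Instead, we keep one affine minorant for each function, and after each evaluation we reoptimize all the weights together. Lemma 5.3 shows that these weights detect the whole duality gap, up to a constant factor and the tolerance of the reoptimization.

## 2. PROBLEM

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$, and let $D\subset\mathbb R^d$ be compact and convex. Let $v_1,\dots,v_n:\mathbb R^d\to\mathbb R$, $n\ge2$, be convex functions, which we call *pieces*. An *evaluation* of $v_j$ at $x\in D$ returns $v_j(x)$ and a subgradient $v_j'(x)$. We assume that
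$$0\le v_j(y)-v_j(x)-v_j'(x)\cdot(y-x)\le\omega(\|y-x\|),\qquad x\in D,\ y\in\mathbb R^d. \tag{2.1}$$
Here $\omega$ is known, $\omega(0)=0$, and for $t>0$
$$\omega(t)>0,\qquad \omega(t)/t\ \text{ is nondecreasing},\qquad \omega(t)/t^2\ \text{ is nonincreasing}. \tag{2.2}$$
Examples are $Lt^2/2$ for $L$-Lipschitz gradients, $2Gt$ for $G$-Lipschitz pieces, and the minimum of these two. Another is $t\,m(t)$, where $m$ is a positive concave modulus of continuity of the gradients.

Let $\Lambda\subset\mathbb R^n$ be a known nonempty compact convex set of probability vectors, and write $v=(v_1,\dots,v_n)$. The problem is
$$F(x)=\max_{q\in\Lambda}\,q\cdot v(x)\quad(\min),\qquad x\in D. \tag{M}$$
When $\Lambda$ is the whole simplex, $F=\max_jv_j$. We fix a minimizer $x^*$ and put $F^*=F(x^*)$.

To measure $D$, take a function $\psi$ that is continuously differentiable near $D$, and set
$$B(u,z)=\psi(u)-\psi(z)-\nabla\psi(z)\cdot(u-z).$$
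We assume that $x_0\in D$ and $R>0$ are given, with
$$B(u,z)\ge\tfrac12\|u-z\|^2,\qquad B(u,x_0)\le\tfrac12R^2,\qquad u,z\in D. \tag{2.3}$$
For the Euclidean norm $|\cdot|$ we take $B(u,z)=\frac12|u-z|^2$. Then (2.3) says that $D$ lies within distance $R$ of $x_0$.

## 3. NOTATION

For an integer $T\ge1$ define
$$\rho=RT^{-3/2},\qquad \tau=8\omega(\rho),\qquad \delta=\delta(T)=\tau\log n+4T\omega(\rho/\sqrt n), \tag{3.1}$$
$$\eta=\delta/T,\qquad \beta=2\delta/R^2. \tag{3.2}$$
By (2.2),
$$\omega(2\rho)\le\tau/2,\qquad \omega(\rho/\sqrt n)\le\eta/4,\qquad \omega(\rho)\le n\eta/4,\qquad \delta(T)\le8\delta(2T). \tag{3.3}$$

Let $H(q)=-\sum q_j\log q_j$, and put
$$S(a)=\max_{q\in\Lambda}\{q\cdot a+\tau H(q)\},\qquad F_\tau(x)=S(v(x)).$$
The function $F_\tau$ is convex. Since $0\le H\le\log n$,
$$F\le F_\tau\le F+\delta. \tag{3.4}$$

The algorithm carries two points $x,z\in D$. They determine
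$$W=\{u\in D\mid \beta B(u,z)\le\eta\},\qquad Y(u)=x+(u-x)/T.$$
The set $W$ is compact and convex, and $Y(W)\subset D$. Since $\eta/\beta=R^2/(2T)$,
$$\|Y(u)-Y(z)\|\le\rho,\qquad u\in W. \tag{3.5}$$

The algorithm also carries affine functions $\ell=(\ell_1,\dots,\ell_n)$ and a vector $p\in\Lambda$. From these we form
$$A(\cdot)=p\cdot\ell(\cdot)+\tau H(p),\qquad \Phi=\min_{u\in W}\{A(Y(u))+\beta B(u,z)\}. \tag{3.6}$$
Let $w$ be the unique minimizer in (3.6), and put
$$y=Y(w),\qquad \zeta=S(\ell(y))-A(y),\qquad \gamma=F_\tau(y)-A(y). \tag{3.7}$$
No evaluations are needed to compute $\Phi$, $w$, $y$, or $\zeta$. Computing $\gamma$ takes $n$ evaluations.

## 4. ALGORITHM

### 4.1. Algorithm

**Step 1.** Evaluate all pieces at $x_0$ and let $\ell_j$ be their linearizations there. Let $x_1$ minimize $\max_{q\in\Lambda}q\cdot\ell(\cdot)$ over $D$. Set $T=1$.

**Step 2.** Set $x=x_T$, $z=x_0$, and $\nu=0$. Replace $T$ by $2T$ and compute (3.1) and (3.2). Evaluate all pieces at $x$.

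**Step 3.** Evaluate all pieces at $Y(z)$ and let $\ell_j$ be their linearizations there. Take any $p\in\Lambda$.

**Step 4.** Keeping $\ell$ fixed, change $p\in\Lambda$ so that $\Phi$ does not decrease and $\zeta\le\eta/8$. Compute $w$ and $y$.

**Step 5.** With probability $1/n$, evaluate all pieces at $y$. If this was done and $\gamma\le\eta$, GO TO Step 7.

**Step 6.** Draw an index $j$ with probability $(1+np_j)/(2n)$. Evaluate $v_j$ at $y$ and put
$$e_j=v_j(y)-\ell_j(y),\qquad b_j=v_j'(y)-\nabla\ell_j.$$
Let $\theta$ maximize
$$\theta p_je_j-\theta^2p_j^2\,\frac{\rho^2\|b_j\|_*^2}{4\eta} \tag{4.1}$$
over $[0,1]$. Replace $\ell_j$ by
$$(1-\theta)\ell_j+\theta\{v_j(y)+v_j'(y)\cdot(\,\cdot-y)\}$$
and GO TO Step 4.

**Step 7.** If $F_\tau(y)\le F_\tau(x)-\eta$, replace $x$ by $y$ (a *descent step*). Otherwise replace $z$ by $w$ and increase $\nu$ by 1 (a *null step*).

**Step 8.** If $\nu\le T$, GO TO Step 3. Otherwise set $x_T=x$ and GO TO Step 2.

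**4.2.** Each draw uses fresh randomness. A *stage* is the work done with one value of $T$. A *search* runs from Step 3 until Step 7 is reached. A *cycle* is one execution of Steps 4 and 5, together with Step 6 if it follows.

**4.3.** Step 4 is a concave maximization involving only stored affine functions, and it need only be carried to the stated tolerance. We treat the other operations on known data, such as computing $S$ and $w$, as exact. We claim no improvement in arithmetic cost over the methods listed in Section 1.

**4.4.** Suppose that $\Lambda$ is the simplex and $\zeta=0$. Then $p_j$ is proportional to $\exp(\ell_j(y)/\tau)$. By Lemma 5.2, the pieces with $v_j(y)<F(y)-3\delta$ have total weight at most $1/n$. Step 6 therefore spends about half its effort on the nearly active portion used in [15], and spreads the rest uniformly.

## 5. FEASIBILITY OF THE ALGORITHM

In this section we show that Step 4 can be carried out and that a search ends after $O(n\log n)$ expected evaluations. Throughout, $T$, $x$, and $z$ are fixed.

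**5.1. LEMMA.** *For fixed $\ell$, every maximizer $p\in\Lambda$ of $\Phi$ has $\zeta=0$. Along any maximizing sequence, $\zeta\to0$.*

*Proof.* The function
$$(p,u)\mapsto p\cdot\ell(Y(u))+\tau H(p)+\beta B(u,z)$$
is continuous on the compact convex set $\Lambda\times W$. It is concave in $p$ and strictly convex in $u$. By the minimax theorem, a maximizer $p$ of $\Phi$ and its associated $w$ form a saddle point. Hence $p$ attains the maximum defining $S(\ell(y))$, so $\zeta=0$. The unique minimizer $w$ depends continuously on $p$, and therefore so does $\zeta$. Compactness gives the second assertion. ∎

**5.2. LEMMA.** *Throughout a search, $\ell_j\le v_j$ on $\mathbb R^d$ and $v_j-\ell_j\le\tau/2$ on $Y(W)$. In particular, $A\le F_\tau$.*

*Proof.* Each $\ell_j$ is a convex combination of linearizations of $v_j$ at points of $Y(W)$. By (3.5), this set has diameter at most $2\rho$. Apply (2.1) and (3.3). ∎

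The next lemma compares the error of the whole model with the average error of its pieces.

**5.3. LEMMA.** *Let $e_j=v_j(y)-\ell_j(y)$ for all $j$. Then*
$$\gamma\le2\zeta+3\sum_jp_je_j. \tag{5.1}$$

*Proof.* Put $\Psi(q)=q\cdot\ell(y)+\tau H(q)$. Then $\Psi(p)=A(y)$ and $\max_\Lambda\Psi=A(y)+\zeta$. Fix $q\in\Lambda$. In the sums below, omit the indices with $p_j=q_j=0$.

For $|t|\le1$ we have $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$. Applying this with $t=(p_j-q_j)/(p_j+q_j)$ gives
$$H\Big(\frac{p+q}2\Big)\ge\frac{H(p)+H(q)}2+\frac14\sum_j\frac{(p_j-q_j)^2}{p_j+q_j}.$$
Since $(p+q)/2\in\Lambda$, we have $\Psi((p+q)/2)\le A(y)+\zeta$. Consequently,
$$\Psi(q)\le A(y)+2\zeta-\frac\tau2\sum_j\frac{(p_j-q_j)^2}{p_j+q_j}.$$
By Lemma 5.2, $0\le e_j\le\tau/2$. Hence
$$q\cdot v(y)+\tau H(q)\le A(y)+2\zeta+\sum_je_j\Big\{q_j-\frac{(p_j-q_j)^2}{p_j+q_j}\Big\}.$$
The expression in braces equals $(3p_jq_j-p_j^2)/(p_j+q_j)$, which is at most $3p_j$. Maximizing over $q$ proves (5.1). ∎

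**5.4. LEMMA.** *For every $j$, the quantities defined in Step 6 satisfy*
$$\frac{\rho^2\|b_j\|_*^2}{4\eta}\le\frac n4\Big(e_j+\frac\eta4\Big). \tag{5.2}$$

*Proof.* Choose a unit vector $h$ with $b_j\cdot h=-\|b_j\|_*$. For $t>0$, Lemma 5.2 and (2.1) give
$$0\le v_j(y+th)-\ell_j(y+th)\le e_j-t\|b_j\|_*+\omega(t).$$
Take $t=(\rho/\sqrt n)(1+4e_j/\eta)^{1/2}$. By (2.2) and (3.3), $\omega(t)\le e_j+\eta/4$. Thus
$$\|b_j\|_*^2\le\frac{4(e_j+\eta/4)^2}{t^2}=\frac{n\eta\,(e_j+\eta/4)}{\rho^2}.\qquad∎$$

**5.5. LEMMA.** *Step 6 never decreases $\Phi$. If $\gamma>\eta$ after Step 4, the conditional expected increase of $\Phi$ in that cycle's Step 6 is at least $\gamma/(16n)$.*

*Proof.* By (2.3) and the optimality of $w$,
$$A(Y(u))+\beta B(u,z)\ge\Phi+\tfrac12\beta\|u-w\|^2,\qquad u\in W.$$
Step 6 adds $\theta p_j\{e_j+b_j\cdot(u-w)/T\}$ to the left side. Hence $\Phi$ increases by at least
$$\theta p_je_j-\theta^2p_j^2\|b_j\|_*^2/(2\beta T^2).$$
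Since $2\beta T^2=4\eta/\rho^2$, this is (4.1). Its maximum is nonnegative because $\theta=0$ is allowed.

To estimate the expectation, compare with $\theta_j=1/(1+np_j)$. We have $\theta_jp_j\le1/n$, and $\theta_j$ times the probability of drawing $j$ equals $1/(2n)$. By (5.2), the expected increase is at least
$$\frac1{2n}\sum_jp_j\Big\{e_j-\frac14\Big(e_j+\frac\eta4\Big)\Big\}=\frac1{8n}\Big(3\sum_jp_je_j-\frac\eta4\Big).$$
By (5.1) and $\zeta\le\eta/8$, this is at least $(\gamma-\eta/2)/(8n)$. When $\gamma>\eta$, Step 6 is certain to be executed, and the last quantity exceeds $\gamma/(16n)$. ∎

**5.6. LEMMA.** *Conditionally on everything that precedes it, a search ends with probability one and uses at most $69\,n\log n$ evaluations in expectation.*

*Proof.* Let
$$P=\min_{u\in W}\{F_\tau(Y(u))+\beta B(u,z)\}.$$
Lemma 5.2 gives $\Phi\le P$, and taking $u=w$ gives $P\le\Phi+\gamma$. Thus
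$$U=\log\{1+(P-\Phi)/\eta\}$$
is nonnegative, and it never increases during the search.

After Step 4 of the first cycle, the $\ell_j$ are still the linearizations at $Y(z)$. By (3.5) and (3.3),
$$\gamma\le\zeta+\omega(\rho)\le n\eta/2.$$
At that moment, therefore, $U\le\log(1+n/2)\le\log n$.

In a cycle with $\gamma>\eta$, an increase of $\Phi$ by $\Delta$ lowers $U$ by at least
$$\Delta/(\eta+P-\Phi)\ge\Delta/(2\gamma).$$
By Lemma 5.5, the conditional expected decrease of $U$ is at least $1/(32n)$. Summing over cycles shows that the expected number of cycles with $\gamma>\eta$ is at most $32n\log n$.

Each cycle with $\gamma\le\eta$ ends the search with probability $1/n$. The expected number of these cycles is therefore at most $n$.

A cycle has conditional expected cost at most 2, and Step 3 costs $n$. The expected total is at most $3n+64n\log n\le69n\log n$. ∎

## 6. CONVERGENCE OF THE ALGORITHM

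It remains to count the searches. This part of the argument involves no probability. It uses only that every search ends with $A\le F_\tau$ and $\gamma\le\eta$.

**6.1. LEMMA.** *If a null step is taken while $F_\tau(x)>F_\tau(x^*)+3\delta$, then*
$$B(x^*,z)-B(x^*,w)\ge R^2/(2T). \tag{6.1}$$

*Proof.* At a null step, $A(y)\ge F_\tau(y)-\eta>F_\tau(x)-2\eta$. By convexity,
$$A(Y(x^*))\le F_\tau(x)-\{F_\tau(x)-F_\tau(x^*)\}/T<F_\tau(x)-3\eta.$$
Hence
$$A(y)-A(Y(x^*))>\eta. \tag{6.2}$$

Let $\Theta=(\nabla\psi(w)-\nabla\psi(z))\cdot(x^*-w)$. This is the derivative of $B(\cdot,z)$ at $w$ in the direction $x^*-w$. The definition of $B$ gives
$$B(x^*,z)-B(x^*,w)=B(w,z)+\Theta. \tag{6.3}$$
If $\beta B(w,z)=\eta$ and $\Theta\ge0$, the right side is at least $\eta/\beta=R^2/(2T)$.

Otherwise, $\beta B(w,z)<\eta$ or $\Theta<0$. In either case, an initial part of the segment from $w$ to $x^*$ lies in $W$. The optimality of $w$ then yields
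$$A(Y(x^*))-A(y)+\beta\Theta\ge0.$$
By (6.2), $\Theta>\eta/\beta$, and (6.1) again follows from (6.3). ∎

**6.2. LEMMA.** *For $T=1,2,4,\dots$ we have $F(x_T)-F^*\le4\delta(T)$. The stage with parameter $T\ge2$ contains at most $35T$ searches.*

*Proof.* The function minimized in Step 1 lies between $F-\omega(R)$ and $F$ on $D$. Hence $F(x_1)-F^*\le\omega(R)\le4\delta(1)$.

Let $T\ge2$ and assume the assertion for $T/2$. By (3.3) and (3.4), the stage starts with
$$F_\tau(x)\le F^*+4\delta(T/2)+\delta\le F^*+33\delta.$$
Each descent step lowers $F_\tau(x)$ by at least $\delta/T$, and $F_\tau\ge F^*$ on $D$. So there are at most $33T$ descent steps. There are $T+1$ null steps, and hence at most $35T$ searches.

Suppose that $F_\tau(x)>F_\tau(x^*)+3\delta$ at the end of the stage. Since $F_\tau(x)$ never increases, this inequality held at all $T+1$ null steps. Descent steps leave $z$ unchanged, so Lemma 6.1 gives
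$$B(x^*,x_0)\ge(T+1)R^2/(2T),$$
contrary to (2.3). Therefore $F(x_T)\le F_\tau(x^*)+3\delta\le F^*+4\delta$. ∎

**6.3. THEOREM.** *Assume (2.1)–(2.3). With probability one, Algorithm 4.1 produces points $x_T\in D$ for all $T=1,2,4,\dots$. Whatever the outcome of the draws,*
$$F(x_T)-F^*\le32\,\omega\Big(\frac R{T^{3/2}}\Big)\log n+16\,T\,\omega\Big(\frac R{\sqrt n\,T^{3/2}}\Big). \tag{6.4}$$
*The expected number of evaluations made before $x_T$ is produced is at most $5000\,nT\log n$.*

*Proof.* Inequality (6.4) is Lemma 6.2. The stages up to $T$ contain at most $70T$ searches, and Lemma 5.6 applies to each of them. Steps 1 and 2 add at most $nT$ evaluations. ∎

**6.4. COROLLARY.** *Assume (2.3), and let the convex pieces have $L$-Lipschitz gradients on $\mathbb R^d$. For $0<\varepsilon\le LR^2$, a point of $D$ with $F-F^*\le\varepsilon$ is obtained with an expected number of evaluations*
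$$O\Big(n\Big(\frac{LR^2}\varepsilon\Big)^{1/3}\log^{4/3}n+\Big(\frac{nLR^2}\varepsilon\Big)^{1/2}\log n\Big). \tag{6.5}$$
*The implied constant is absolute.*

*Proof.* For $\omega(t)=Lt^2/2$, the right side of (6.4) is
$$16LR^2T^{-3}\log n+8LR^2/(nT^2).$$
With $K^2=LR^2/\varepsilon$, take the least power of two $T$ that is at least $(32K^2\log n)^{1/3}$ and at least $4K/\sqrt n$. ∎

**6.5. COROLLARY.** *Let the norm be Euclidean, and let the convex pieces have $L$-Lipschitz gradients on $\mathbb R^d$. Suppose that*
$$F(x)-F^*\ge\tfrac12\mu\operatorname{dist}(x,\operatorname{argmin}_DF)^2,\qquad x\in D.$$
*Assume that $0<\mu\le L$ and a bound $\Delta_0\ge F(x_0)-F^*$ are known, and put $\kappa=L/\mu$. Then any accuracy $\varepsilon\le\Delta_0/2$ is reached with an expected number of evaluations*
$$O\big((n\kappa^{1/3}\log^{4/3}n+\sqrt{n\kappa}\,\log n)\log(\Delta_0/\varepsilon)\big).$$

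*Proof.* If $F(x)-F^*\le\Delta$, the ball about $x$ of radius $\sqrt{2\Delta/\mu}$ contains a minimizer. Apply Corollary 6.4 to the intersection of this ball with $D$, with accuracy $\Delta/2$. The ratio $LR^2/\varepsilon$ in that corollary is then $4\kappa$. Repeat $\lceil\log_2(\Delta_0/\varepsilon)\rceil$ times. ∎

## 7. OPTIMALITY

In this section the norm is Euclidean, $D=\{x:|x|\le R\}$, and $F=\max_jv_j$. A *method* chooses pieces and points of $D$ adaptively, possibly at random, and finally returns a point of $D$. Its *error* is the value of $F-F^*$ at that point. We keep the notation $\rho=RT^{-3/2}$.

For Lipschitz and for smooth pieces, the lower bound is due to [4]. We give a proof for every modulus, using the hidden chain of [4] and a smoothed maximum as in [8]. By (2.2),
$$\omega(t)\ge\omega(h)\min\{t/h,\ t^2/h^2\},\qquad t,h>0. \tag{7.1}$$

Both constructions are random. By averaging, it is enough to treat a method with its random seed fixed. We divide the coordinates into groups of size $s$ and *mark* one coordinate in each group, uniformly and independently.

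A point of $D$ has at most $R^2/h^2$ coordinates exceeding $h$ in modulus. Suppose that a point is chosen before a given mark has been used in any answer. Then that marked coordinate exceeds $h$ in modulus with probability at most $R^2/(h^2s)$.

Call a run *regular* if, at every evaluation point and at the output, all marked coordinates not previously used have modulus at most $h$. For a fixed number of groups and evaluations, a run is regular with probability at least $3/4$ when $s$ is large.

**7.1. LEMMA.** *In sufficiently high dimension, every method making at most $nT$ evaluations has, for some pieces satisfying (2.1), error at least $T\omega(\rho/\sqrt n)/800$ with probability at least $1/2$.*

*Proof.* Put
$$k=T+1,\qquad a=R/\sqrt{nk},\qquad h=a/(7k),\qquad G=\omega(h)/(2h).$$
For $1\le c\le k$ and $u\in\mathbb R^k$, define
$$\varphi_c(u)=G\min_{u'}\Big\{\max_{i\le c}(u_i'-4ih)+\frac{|u'-u|^2}{2h}\Big\}.$$
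This Moreau envelope is convex and $G$-Lipschitz, and its gradient is $(G/h)$-Lipschitz. By (7.1), it satisfies (2.1). At the minimizer $u'$, the vector $(u-u')/h$ is a probability vector, so $u_i-h\le u_i'\le u_i$.

Suppose that $|u_i|\le h$ for all $i\ge c$. At the minimizer defining $\varphi_k(u)$, every term with $i>c$ is then strictly smaller than the term with $i=c$. The same point is therefore the minimizer defining $\varphi_c(u)$. Thus $\varphi_k$ and $\varphi_c$ have the same value and gradient at $u$.

Use $nk$ groups, with marked coordinates $\xi_{ji}$, and let
$$v_j=\varphi_k(\xi_{j1},\dots,\xi_{jk}).$$
Consider the modified run in which the $c$th evaluation of piece $j$ is answered using $\varphi_{\min(c,k)}$. If this run is regular, it coincides with the true run, by induction and the preceding paragraph.

Some piece $j$ is evaluated at most $T=k-1$ times. In a regular run, its coordinate $\xi_{jk}$ has modulus at most $h$ at the output. There,
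$$F\ge G(-h-4kh)-Gh/2\ge-6kGh.$$
The point with all marked coordinates equal to $-a$, and all others zero, lies in $D$. It shows that $F^*\le-Ga=-7kGh$. The error is thus at least $kGh=k\omega(h)/2$. Finally, $h\ge\rho/(20\sqrt n)$, and (7.1) gives the assertion. ∎

**7.2. LEMMA.** *Let $n\ge64T$. In sufficiently high dimension, every method making at most $nT$ evaluations has, for some pieces satisfying (2.1), error at least $2^{-21}\omega(\rho)$ with probability at least $1/2$.*

*Proof.* Put $k=32T$, $a=R/\sqrt k$, and $h=a/(4k)$. Use $k$ groups, with marked coordinates $\xi_1,\dots,\xi_k$, and let $\xi_0\equiv a$. Let $\varphi$ be the continuous function that vanishes on $(-\infty,0]$ and satisfies
$$\varphi'(t)=\omega(h)\min\{t,h\}/(2h^2),\qquad t>0.$$
Choose distinct indices $j_1,\dots,j_k$ uniformly at random, independently of the marks. Put
$$v_{j_i}=\varphi(\xi_{i-1}-\xi_i-2h),$$
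and let all other pieces vanish. By (7.1), these pieces satisfy (2.1). Taking every $\xi_i=a$ shows that $F^*=0$.

If $|\xi_k|\le h$, then some difference $\xi_{i-1}-\xi_i$ is at least $(a-h)/k\ge3h$. Since $h^2=2^{-19}\rho^2$, at such a point
$$F\ge\varphi(h)=\omega(h)/4\ge2^{-21}\omega(\rho). \tag{7.2}$$

Define a modified run with a counter $c$, initially 0. When piece $j_{c+1}$ is requested, increase $c$ by 1 and say that this index is *found*. Answer requests for $j_1,\dots,j_c$ correctly, and answer all others with zero value and gradient. Only the first $c$ marks are used. If this run is regular, all the zero answers are correct, so it coincides with the true run.

Up to the moment when $j_{i-1}$ is found, the modified run depends only on the marks and on $j_1,\dots,j_{i-1}$. For $i=1$, take this moment to be the start. Given these data, $j_i$ is uniform on at least $n/2$ indices. Subsequent answers do not depend on $j_i$ until it is found. So the probability that it is found within the next $n/16$ evaluations is at most $1/8$.

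By Markov's inequality, with probability at least $3/4$ fewer than $k/2$ indices are found that quickly. Finding all $k$ indices would then take more than $nk/32=nT$ evaluations. Hence, with probability at least $1/2$, the run is regular and ends with $c<k$. Its output has $|\xi_k|\le h$, and (7.2) applies. ∎

**7.3. THEOREM.** *Let $\omega$ satisfy (2.2), and let $n\ge2$ and $T\ge1$ be integers. In sufficiently high dimension, every method making at most $nT$ evaluations has, for some differentiable pieces satisfying (2.1), error at least*
$$2^{-22}\Big\{\omega\Big(\frac R{T^{3/2}}\Big)+T\,\omega\Big(\frac R{\sqrt n\,T^{3/2}}\Big)\Big\} \tag{7.3}$$
*with probability at least $1/2$.*

*Consequently, suppose that in every dimension some method guarantees error at most $\varepsilon$ on this class, with probability at least $2/3$, using $N\ge n$ evaluations. Then Algorithm 4.1 reaches error $\varepsilon$ with $O(N\log^{5/3}n)$ expected evaluations.*

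*Proof.* If $n\ge64T$, use whichever of Lemmas 7.1 and 7.2 gives the larger bound. If $n<64T$, then
$$\omega(\rho)\le n\omega(\rho/\sqrt n)\le64T\omega(\rho/\sqrt n),$$
and Lemma 7.1 suffices.

For the second assertion, take $T=\lceil N/n\rceil$. Then $\varepsilon$ is at least (7.3). By (2.2), multiplying $T$ by $\lambda\ge1$ multiplies the two terms in braces by at most $\lambda^{-3/2}$ and $\lambda^{-1/2}$, respectively. Choose $\lambda=O(\log^{2/3}n)$ sufficiently large, with $\lambda T$ a power of two. The bound (6.4) at $\lambda T$ is then at most $\varepsilon$. ∎

For $\omega(t)=Lt^2/2$ and $LR^2/\varepsilon$ above an absolute constant, (7.3) shows that both terms of (6.5) are necessary, apart from their logarithms. Randomization is necessary too. The following argument is adapted from that of Woodworth and Srebro [17] for sums.

**7.4. PROPOSITION.** *In sufficiently high dimension, every deterministic method making at most $nT$ evaluations has error at least $LR^2/(256T^2)$ for some convex pieces with $L$-Lipschitz gradients.*

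*Proof.* Put $k=3T+1$. Divide the evaluations into $k$ consecutive rounds of at most $\lfloor n/2\rfloor$ each, the last round being empty. At the end of round $i$, choose a unit vector $u_i$ orthogonal to all earlier $u$'s and all evaluation points so far. Choose $u_k$ orthogonal to the output as well.

Put $\xi_0\equiv R/\sqrt k$ and $\xi_i(x)=u_i\cdot x$. Define
$$v_j=\frac L8\sum_{i\in I_j}(\xi_{i-1}-\xi_i)^2,$$
where $I_j$ is the set of rounds in which piece $j$ is not evaluated. These functions have $L$-Lipschitz gradients.

If piece $j$ is evaluated in round $i$, its $i$th term is absent. All its later terms vanish at the evaluation point, together with their gradients. The answer is therefore determined by choices already made, and the construction is consistent.

Taking every $\xi_i=\xi_0$ gives $F^*=0$. Each term occurs in at least half the pieces, and $\xi_k=0$ at the output. There,
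$$F\ge\frac1n\sum_jv_j\ge\frac L{16}\sum_{i=1}^k(\xi_{i-1}-\xi_i)^2\ge\frac{LR^2}{16k^2}\ge\frac{LR^2}{256T^2}.\qquad∎$$

## 8. CONVEX CONSTRAINTS

We return to the problem of [15], posed on a set $D$ satisfying (2.3):
$$\phi(x)=f(x)+\max_{1\le j\le r}f_j(x)\quad(\min),\qquad x\in D,\quad g_i(x)\le0,\quad i=1,\dots,m. \tag{P}$$
Let $\phi^*$ denote its optimal value.

**8.1. THEOREM.** *Let the functions $f+f_j$ and $g_i$ be convex on $\mathbb R^d$, with $L_0$-Lipschitz and $L_1$-Lipschitz gradients, respectively. Suppose that a point $a\in D$ and numbers $\sigma,c>0$ are known such that*
$$g_i(a)\le-\sigma\quad\text{for all } i,\qquad c\ge(\phi(a)-\phi^*)/\sigma.$$
*Put $n=m+r+1$ and $L=2\max\{L_0,cL_1\}$. For $0<\varepsilon\le LR^2$, an exactly feasible point $\hat x$ with $\phi(\hat x)\le\phi^*+\varepsilon$ is obtained with the expected number of evaluations given in (6.5).*

*Proof.* Let $t(x)=\max\{0,g_1(x),\dots,g_m(x)\}$ and $F=\phi+ct$. This function has the form (M). Its pieces are the $r$ functions $2(f+f_j)$, followed by $0,2cg_1,\dots,2cg_m$. The set $\Lambda$ consists of the probability vectors giving total weight $1/2$ to the first $r$ pieces.

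For $x\in D$, write $t=t(x)$ and put
$$\hat x=(\sigma x+ta)/(\sigma+t).$$
By convexity, $\hat x\in D$ and $g_i(\hat x)\le0$ for every $i$. Moreover,
$$0\le\phi(\hat x)-\phi^*\le\frac{\sigma(\phi(x)-\phi^*)+tc\sigma}{\sigma+t}=\frac{\sigma}{\sigma+t}\,(F(x)-\phi^*).$$
Thus $F\ge\phi^*$ on $D$. Since $F=\phi$ at feasible points, $F^*=\phi^*$, and so $\phi(\hat x)-\phi^*\le F(x)-F^*$.

Apply Corollary 6.4 to $F$ and form $\hat x$ from its output. This takes $m$ further evaluations. ∎

**8.2.** The bound is sharp for programs as well, apart from its logarithms. Given a minimax problem from Section 7, choose $M$ so that $|v_j|\le MR/3$ on the ball for all instances in the construction. Minimize $Mt$ subject to $v_j(x)-Mt\le0$, over $|x|\le R$ and $|t|\le R$. The hypotheses of Theorem 8.1 hold with $a=(0,R)$, $\sigma=2MR/3$, $c=2$, and radius $\sqrt2R$. A feasible $\varepsilon$-solution gives an $\varepsilon$-solution of the minimax problem, so Theorem 7.3 applies.
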